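\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\conp}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\full}{\hat\beta_{\mathrm{full}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
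\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Exactly unbiased ridge regression under uniform subsampling,
with a central limit theorem for general fixed designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that the bias which uniform subsampling adds to ridge regression can be
removed exactly by weighting. Observations are deleted uniformly at random, and
the weights of the remaining ones grow at a rate set by their current leverages,
until a prescribed Bernoulli subsample is reached or a weight hits a cap. For
every data set, the resulting ridge estimator is unbiased for the full-data
estimator, and a weighted sum of its squared residuals is unbiased for the
variance of a given contrast. Under a moment condition, the studentized contrast
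is asymptotically standard normal for every design with bounded sample covariance
matrix. No regression model, restriction on the dimension or incoherence of the
design is required. We also obtain confidence bands along nested subsamples, and
we identify sampling rates at which the cap is inactive. For weakly incoherent
designs, these rates come arbitrarily close to a lower bound for all nonnegative
weightings.
\end{abstract}

MSC2020 subject classifications: Primary 62J07, 62D05; secondary 60F05, 60G44.

\section{Introduction}

A ridge estimator computed from a random subset of the observations is not
centered at the estimator computed from all of them. When the dimension is
proportional to the sample size, the discrepancy can be far larger than the
standard deviation. Lam, D\"ornemann and Dette \cite{LDD} prove central limit
theorems for linear contrasts under Bernoulli subsampling in a linear model with
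random design. Their centering is explicit for isotropic predictors and a
vanishing signal. For a general covariance matrix, it depends on the realized
subsample and on the whole unknown regression vector. In both cases, normality
comes from the regression errors.

We ask whether the selected observations can be weighted so that subsampling
causes no bias at all, and whether the selection mechanism alone then yields valid
inference. We regard the data as fixed, and our target is the ridge estimate that
all responses would have given. The paper makes three contributions.
\begin{itemize}
\item We construct positive, bounded weights, depending on the predictors but not
on the responses, under which the ridge estimator and its resolvent are exactly
unbiased. We also construct an exactly unbiased variance estimator. These
identities hold for every data set (Theorem~\ref{thm_exact}).

\item We prove a studentized central limit theorem, and a version that is uniform
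along nested subsamples (Theorem~\ref{thm_clt}). The design matrix only needs a
bounded spectral norm after scaling, so that sparse, banded and grouped designs
are allowed. The model of \cite{LDD} is covered with general covariance and
non-vanishing signal (Corollary~\ref{cor_model}).

\item Unbiasedness with nonnegative weights is impossible when the sampling rate
is below the largest leverage, so our procedure may keep more observations than
requested. We give a rate above which this never happens, and show that for weakly
incoherent designs the largest leverage is the exact threshold
(Theorem~\ref{thm_size}).
\end{itemize}

The weights make the resolvent a martingale. We use no deterministic equivalents.
Instead, we show that the quadratic variation of a contrast concentrates, and that
the time at which deletion stops is asymptotically independent of the Brownian
motion that drives the contrast.

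\subsection{Overview of the main results}\label{sec_overview}

Let $(X_i,Y_i)\in\mathbb{R}^p\times\mathbb{R}$, $i=1,\ldots,n$, be fixed, with
design matrix $\bX\in\mathbb{R}^{n\times p}$ and response vector $\cY$. For
$\tau>0$ and $w\in[0,\infty)^n$, put $\bW=\diag(w)$ and
\begin{gather*}
\hat\beta(w)=\operatorname*{arg\,min}_{b\in\mathbb{R}^p}
\Big\{\frac1n\sum_{i=1}^n w_i(Y_i-X_i^\top b)^2+\tau\|b\|^2\Big\},\\
\bR(w)=\Big(\frac1n\bX^\top\bW\bX+\tau\bI_p\Big)^{-1},\qquad
h_i(w)=\frac{w_i}{n}X_i^\top\bR(w)X_i\in[0,1).
\end{gather*}
We write $\full$ and $\bR_{\mathrm{full}}$ for the values at $w=(1,\ldots,1)$.

Fix a sampling rate $r_n\in(0,1)$ and let $t_n=\log(1/r_n)$. Give the observations
independent standard exponential clocks $\zeta_1,\ldots,\zeta_n$, and set
$S_t=\{i:\zeta_i>t\}$. The variables $\delta_i=\ind\{i\in S_{t_n}\}$ are
independent Bernoulli$(r_n)$ indicators, and $\hat\beta(\delta)$ is the estimator
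of \cite{LDD}. If the indicators have already been drawn, the clocks can be
generated from their conditional law. Define weights by
\begin{align}\label{eq_flow}
w_i(0)=1,\qquad
\dot w_i(t)=\frac{w_i(t)}{1-h_i(w(t))}\quad(t<\zeta_i),\qquad
w_i(t)=0\quad(t\ge\zeta_i),
\end{align}
with $w_i$ continuous on $[0,\zeta_i)$. For a fixed cap $L>1$, our estimator is
\begin{align*}
\tilde\beta=\hat\beta(w(\rho)),\qquad
\rho=t_n\wedge\inf\{t:\max_i w_i(t)\ge L\}.
\end{align*}
It is a ridge fit to the observations in $S_\rho$, with weights in $[1,L]$. The set
$S_\rho$ contains the Bernoulli subsample and equals it unless the cap is reached.
For a contrast vector $c_n\in\mathbb{R}^p$, we construct a weighted sum $\hat V_n$
of the squared residuals of this fit such that
\begin{align*}
\E[\tilde\beta]=\full,\qquad
\E[\hat V_n]=\Var(c_n^\top\tilde\beta),\qquad
\frac{c_n^\top(\tilde\beta-\full)}{\hat V_n^{1/2}}\cond\mathcal N(0,1).
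\end{align*}

Solving \eqref{eq_flow} requires all predictors and costs more than one full-data
fit. The method is therefore meant for situations in which the responses are the
expensive part of the data. The set $S_\rho$ is known before any response is
measured.

\subsection{Related work}\label{sec_related}

Central limit theorems for row-sampled least squares, conditional on the data, are
given for fixed $p$ in \cite{MaEtAl} and \cite[Theorem 3.11]{WZD}; see \cite{AAIW}
for the finite-population viewpoint. Dense random projections in growing dimension
are treated in \cite{ZLD}. For random designs in proportional dimension,
\cite{PatilDu} shows that subsampling acts to first order like additional ridge
regularization.

The failure of a sketched inverse to be unbiased is known as inversion bias
\cite{DLDM}. For row sampling, \cite{NLLM,NGDL} reduce it by deterministic weights
built from the full-data leverages. Their guarantees require at least of order
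$p\log p$ rows, are conditional on an event of high probability, and leave a
remainder. For ridge regression with a sketch of size $m$, the bounds of
\cite{LiuSchaefer} reduce the bias to a fixed power of $p/m$, which does not vanish
when $m\asymp p$. Exact identities are known when subsets are sampled or averaged
in proportion to a determinant \cite{DW,DM}, and \cite{Rhee} calibrates the ridge
penalty exactly under such a law.

\vspace{0.3cm}

Two earlier constructions are particularly close to ours. Reverse iterative volume
sampling \cite{DW} deletes row $i$ with probability proportional to $1-h_i$ and
leaves the weights unchanged, which makes least squares a martingale. We delete
uniformly and move the factor $1-h_i$ into the weights. In graph reduction,
\cite{BG} combines deletion, contraction and reweighting of an edge so as to
preserve the Laplacian pseudoinverse in expectation; see also \cite{LiSchild}. The
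idea of balancing rank-one updates of an inverse comes from these papers, and it is
related to the method of random characteristics for resolvents \cite{vSW}. What we
add is a scheme driven by independent uniform deletions, the exact variance
estimator, and the distributional theory. We know of no earlier central limit
theorem centered at the full-data ridge estimator for row sampling of a general
fixed design in proportional dimension.

\section{Theoretical Results}

Throughout, $\|\cdot\|_2$ is the spectral norm and $\circ$ is the entrywise product.
For $x\in\mathbb{R}^n$ we write $|x|_q=(n^{-1}\sum_i|x_i|^q)^{1/q}$. Let
\begin{align*}
\bK=\frac{\bX\bX^\top}{n\tau},\qquad
\bH=\frac1n\bX\bR_{\mathrm{full}}\bX^\top,\qquad
\bQ=\frac1n\bX\bR(w)\bX^\top,\qquad
\bG=\bW-\bW\bQ\bW .
\end{align*}
If $S$ is the support of $w$, then $\bG$ vanishes outside $S\times S$, and the
Woodbury identity gives
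\begin{align}\label{eq_dual}
\bG_{SS}=(\bK_{SS}+\bW_{SS}^{-1})^{-1},\qquad
\hat\beta(w)=\frac{\bX^\top\bG\cY}{n\tau},\qquad
\bR(w)=\frac1\tau\Big(\bI_p-\frac{\bX^\top\bG\bX}{n\tau}\Big).
\end{align}
We write $\bG(t)$ for the value at $w(t)$, and define
\begin{align*}
a(t)=\frac{\bG(t)\bX c_n}{n\tau},\qquad e(t)=\bG(t)\cY .
\end{align*}
Then $c_n^\top\hat\beta(w(t))=a(t)^\top\cY$, and
$e_i(t)=w_i(t)\{Y_i-X_i^\top\hat\beta(w(t))\}$ is a weighted residual. In
particular, $a(0)=\bX\bR_{\mathrm{full}}c_n/n$ and $e(0)=\cY-\bX\full$. The
following conditions are needed only for the limit theorem. The dimension $p$ may
depend on $n$ in any way.

\medskip
\textbf{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $r_n\to R\in(0,1)$.
\item\label{A2} There is a constant $\kappa$ such that $\|\bK\|_2\le\kappa$ for all $n$.
\item\label{A3} There is a constant $\eta>0$ such that
$|a(0)\circ e(0)|_2\ge\eta\,|a(0)|_8\,|e(0)|_4>0$ for all $n$.
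\end{enumerate}
Assumption \ref{A3} is a Ljapunov-type condition on two vectors. It prevents a few
observations from dominating the contrast.

\subsection{Exact unbiasedness}

Define continuous functions $\omega_k$, constant after $\zeta_k$, by the linear system
\begin{align}\label{eq_omega}
\omega_k(0)=0,\qquad
\dot\omega_k=\frac{1}{G_{kk}^2}\Big(a_k^2-\sum_{i\in S_t}G_{ik}^2\,\omega_i\Big),
\quad k\in S_t .
\end{align}
These coefficients do not involve the responses. Put
\begin{align*}
\hat V(t)=\sum_{i\in S_t}\omega_i(t)\,e_i(t)^2,\qquad \hat V_n=\hat V(\rho).
\end{align*}

\begin{theorem}\label{thm_exact}
For all $\bX$, $\cY$, $c_n$, $\tau>0$, $r_n\in(0,1)$ and $L>1$,
\begin{align*}
\E[\tilde\beta]=\full,\qquad
\E[\bR(w(\rho))]=\bR_{\mathrm{full}},\qquad
\E[\hat V_n]=\Var(c_n^\top\tilde\beta).
\end{align*}
\end{theorem}

\begin{remark}
Deterministic weights fail already for $n=2$. Let $X_1,X_2$ be linearly independent
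with $b=K_{12}\ne0$, and put $d=\det(\bK+\bI_2)$. Suppose that
$\hat\beta(w_1\delta_1,w_2\delta_2)$ is unbiased for all $\cY$ at a rate
$r\in(0,1)$, with constants $w_1,w_2\ge0$. Then $\E\bG=(\bK+\bI_2)^{-1}$, which
forces $w_1,w_2>0$. With $\alpha_i=K_{ii}+1/w_i$, the off-diagonal entry gives
$\alpha_1\alpha_2=b^2+r^2d$. The diagonal entries then give
$\alpha_1(1+K_{22})=\alpha_2(1+K_{11})=b^2+rd$. Hence
$(b^2+r^2d)(b^2+d)=(b^2+rd)^2$, that is, $b^2d(1-r)^2=0$, which is false.
\end{remark}

\subsection{The central limit theorem}

For a continuous function $\psi:\mathbb{R}\to(0,\infty)$, define
\begin{align*}
T_n=\frac{c_n^\top(\tilde\beta-\full)}{\hat V_n^{1/2}},\qquad
T_n^\psi=\sup_{0\le t\le\rho}
\frac{|c_n^\top(\hat\beta(w(t))-\full)|}{\hat V_n^{1/2}\,\psi(\hat V(t)/\hat V_n)} .
\end{align*}
Both statistics are set to zero if $\hat V_n\le0$.

\begin{theorem}\label{thm_clt}
Under \ref{A1}--\ref{A3}, we have $\PP(\hat V_n>0)\to1$ and
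\begin{align*}
T_n\cond\mathcal N(0,1),\qquad
T_n^\psi\cond\sup_{0\le s\le1}\frac{|\mathbb{B}(s)|}{\psi(s)},
\end{align*}
where $\mathbb{B}$ is a standard Brownian motion.
\end{theorem}

Thus the usual normal interval around $c_n^\top\tilde\beta$, with standard error
$\hat V_n^{1/2}$, has asymptotically exact coverage for $c_n^\top\full$. This holds
whether or not the cap is reached, and even if $\rho$ remains random in the limit.
The second limit gives a simultaneous band. As $t$ decreases from $\rho$, the sample
$S_t$ grows, so the analyst may measure further responses and stop at any point.

\begin{corollary}\label{cor_model}
Assume \ref{A1}, let $\tau$ be fixed and let $p/n$ have a limit in $(0,\infty)$.
Suppose that the data are independent of the clocks and satisfy
$Y_i=X_i^\top\beta_0+\varepsilon_i$ with $X_i=\bSig_n^{1/2}Z_i$. Let the $Z_i$ be
i.i.d., with independent standardized entries whose eighth moments are uniformly
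bounded. Let the errors be i.i.d., centered and independent of $\bX$, with variance
$\sigma_\varepsilon^2>0$ and bounded fourth moments. If $\|\bSig_n\|_2$ and
$\|\beta_0\|$ are bounded, $\|c_n\|=1$ and $\inf_n c_n^\top\bSig_nc_n>0$, then
\begin{align*}
\sup_{x\in\mathbb{R}}\big|\PP(T_n\le x\mid\bX,\cY)-\PP(\mathcal N(0,1)\le x)\big|\conp0 .
\end{align*}
If also $\PP(n^{-1}\tr\bH\le r_n-3/L)\to1$, then $\PP(\rho=t_n)\to1$.
\end{corollary}

\subsection{The size of the subsample}

By the Glivenko--Cantelli theorem, the fraction of observations kept is
$e^{-\rho}+o_\PP(1)$. We now describe when $S_\rho$ is the Bernoulli subsample
itself. Assumptions \ref{A1}--\ref{A3} are not used here, and $\tau$ may depend on $n$.

\begin{theorem}\label{thm_size}
\begin{enumerate}[label=(\alph*)]
\item Let $r^*=\max_i(K_{ii}+1/L)/(K_{ii}+1)$. For every design and all values of
the clocks, $e^{-\rho}\le\max\{r_n,r^*\}$. In particular, $\rho=t_n$ if $r_n\ge r^*$.

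\item Let $\mu_n=n^{-1}\vee\max_{i\ne j}|H_{ij}|$. Suppose that
$\mu_n(\log n)^{3/2}\to0$ and $r_n\ge\max_iH_{ii}+2/L$. Then, with probability
$1-O(n^{-2})$, we have $\rho=t_n$ and
\begin{align*}
\max_{i:\,\delta_i=1}\Big|w_i(t_n)-\frac{1-H_{ii}}{r_n-H_{ii}}\Big|
\le C\mu_n\sqrt{\log n}.
\end{align*}
Moreover, $c_n^\top(\tilde\beta-\full)=O_\PP(\sqrt n\,|a(0)|_4|e(0)|_4)$. The
constants depend only on $L$.

\item Let $w$ be any random vector in $[0,\infty)^n$ such that
$\E[\hat\beta(w)]=\full$ for all $\cY$. Then $\PP(w_i>0)\ge H_{ii}$ for every $i$.
In particular, no such $w$ is supported on a Bernoulli subsample with
$r_n<\max_iH_{ii}$.
\end{enumerate}
\end{theorem}

As $L$ grows, the rate in (b) approaches the lower bound in (c). The same is true of
(a) when the rows are orthogonal, since then $H_{ii}=K_{ii}/(K_{ii}+1)$. For other
coherent designs, we do not determine the smallest feasible rate.

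\begin{remark}
The Horvitz--Thompson estimator \cite{HT}, given by $\sum_i\delta_ia_i(0)Y_i/r_n$,
is also unbiased for $c_n^\top\full$, though it is not a ridge fit. Its variance is
$(r_n^{-1}-1)\sum_ia_i(0)^2Y_i^2$, which need not be small even if the regression
fits almost perfectly. The error bound in (b) involves the residuals instead of the
responses, uniformly in $\tau$.
\end{remark}

\section{Proofs}

All processes are stopped at $\rho$. Sums over $k$ in drift terms run over $S_t$,
and stochastic integrands are evaluated at left limits. Unless stated otherwise,
$C$ denotes a constant depending only on $L$, $\kappa$ and an upper bound
$\bar t>\sup_nt_n$.

Before stopping, the processes $\xi_k(t)=t\wedge\zeta_k-\ind\{\zeta_k\le t\}$ are
independent martingales with $d\langle\xi_k\rangle=\ind\{k\in S_t\}\,dt$. If
$dx=\sum_kv_k\,d\xi_k$ and $f$ is smooth, then pathwise
\begin{align}\label{eq_ito}
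df(x)=\sum_k\big\{f(x-v_k)-f(x)+\nabla f(x)^\top v_k\big\}\,dt
-\sum_k\big\{f(x-v_k)-f(x)\big\}\,d\xi_k .
\end{align}
A positive definite matrix $\mathbf A$ satisfies $(\mathbf A^{-1})_{kk}\ge1/A_{kk}$.
By \eqref{eq_dual}, as long as the nonzero weights lie in $[1,L]$,
\begin{align}\label{eq_bounds}
0\preceq\bG\preceq L\bI_n,\qquad
G_{kk}=w_k(1-h_k(w))\ge\frac1{K_{kk}+1/w_k}\ge\frac1{K_{kk}+1},\quad k\in S_t .
\end{align}
Hence \eqref{eq_flow} and \eqref{eq_omega} have unique bounded solutions up to time
$\rho$. Define $\Gamma_{ik}=G_{ik}/G_{kk}$ and $z_k=a_ke_k/G_{kk}$ for $k\in S_t$,
and set both to zero otherwise. Under \ref{A2}, we have $\|\bGam\|_2\le C$. The row
and column sums of $\bGam\circ\bGam$ are at most $\|\bGam\|_2^2$, so this matrix and
its transpose are bounded operators for every norm $|\cdot|_q$.

\subsection{Proof of Theorem \ref{thm_exact}}

Let $M(t)=c_n^\top(\hat\beta(w(t))-\full)$. The proof rests on the two identities
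\begin{align}
d\bG&=\sum_k\frac{\bG_{\cdot k}\bG_{k\cdot}}{G_{kk}}\,d\xi_k,\label{eq_dG}\\
d\hat V&=\sum_kz_k^2\,dt-\sum_kD_k\,d\xi_k,\qquad
D_k=\sum_i\omega_i\big\{(e_i-\Gamma_{ik}e_k)^2-e_i^2\big\}.\label{eq_dV}
\end{align}
For fixed $n$, all integrands are bounded. Thus \eqref{eq_dG} shows that $\bG$ is a
martingale, and the first two assertions follow from \eqref{eq_dual}. It also gives,
for $x(t)=\bG(t)y$ with $y$ fixed,
\begin{align}\label{eq_dx}
dx_i=\sum_k\Gamma_{ik}x_k\,d\xi_k,\qquad
dM=\sum_kz_k\,d\xi_k,\qquad
d\langle M\rangle=\sum_kz_k^2\,dt .
\end{align}
By \eqref{eq_dV}, the process $\hat V-\langle M\rangle$ is a martingale starting at
zero. Therefore $\E[\hat V_n]=\E[M(\rho)^2]$, which is the third assertion.

\medskip
\textit{Proof of \eqref{eq_dG}.}
Between deletions, \eqref{eq_flow} is equivalent to
\begin{align}\label{eq_recip}
\frac{d}{dt}\frac1{w_k}=-\frac1{G_{kk}},\qquad k\in S_t .
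\end{align}
Differentiating the inverse in \eqref{eq_dual} gives
$\dot\bG=\sum_k\bG_{\cdot k}\bG_{k\cdot}/G_{kk}$. At time $\zeta_k$, row and column
$k$ are removed from $\bK_{SS}+\bW_{SS}^{-1}$. By the Schur complement formula, $\bG$
then jumps by $-\bG_{\cdot k}\bG_{k\cdot}/G_{kk}$.

\medskip
\textit{Proof of \eqref{eq_dV}.}
By \eqref{eq_ito} and \eqref{eq_dx}, the drift of $e_i^2$ is
$\sum_k\Gamma_{ik}^2e_k^2$. Since $\omega$ is continuous and $e_i=0$ outside $S_t$,
the martingale part of $\hat V=\sum_{i=1}^n\omega_ie_i^2$ is as stated. By
\eqref{eq_omega}, its drift is
\begin{align*}
\sum_ke_k^2\Big(\dot\omega_k+\sum_i\Gamma_{ik}^2\omega_i\Big)=\sum_kz_k^2 .
\end{align*}

\subsection{Proof of Theorem \ref{thm_clt}}

After rescaling $c_n$ and $\cY$, we may assume that $|a(0)|_8=|e(0)|_4=1$. On
$[0,\bar t\,]$, put
\begin{align*}
M_n=\frac{M}{\sqrt n},\qquad
A_n(t)=\langle M_n\rangle_t=\int_0^{t\wedge\rho}|z(s)|_2^2\,ds .
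\end{align*}
Let $\Omega_b$ be the event that $|a(t)|_8\le b$ and $|e(t)|_4\le b$ for all $t$.
Lemma~\ref{lem_moments} and the inequality $|z_k|^{8/3}\le C(a_k^8+e_k^4)$ give, for
$b\ge1$,
\begin{align}\label{eq_ljapunov}
\PP(\Omega_b^c)\le Cb^{-4},\qquad
\E\int_0^\rho\sum_k\Big|\frac{z_k}{\sqrt n}\Big|^{8/3}dt\le Cn^{-1/3}.
\end{align}
On $\Omega_b$, the function $A_n$ is Lipschitz with constant $Cb^4$. Square-integrable
martingales starting at zero are tight if their predictable variations are tight
with continuous limit points \cite[Theorem VI.4.13]{JS}. Hence $M_n$ is tight, and its
largest jump tends to zero in probability by \eqref{eq_ljapunov}. It therefore
suffices to consider a subsequence along which
\begin{align*}
(\rho,A_n,M_n)\cond(\rho_\infty,A,M_\infty).
\end{align*}
Here $A$ and $M_\infty$ are continuous, and $A$ is nondecreasing and constant after
$\rho_\infty$. We establish four claims:
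\begin{gather}
\sup_t|n^{-1}\hat V(t)-A_n(t)|\conp0,\label{eq_c1}\\
A(\bar t\,)>0\quad\text{almost surely},\label{eq_c2}\\
A\ \text{is almost surely a measurable function of}\ \rho_\infty,\label{eq_c3}\\
\E\Big[\exp\Big(\mathrm i\int u\,dM_\infty\Big)\Bigm|\rho_\infty\Big]
=\exp\Big(-\frac12\int u^2\,dA\Big)\quad\text{for all step functions }u.\label{eq_c4}
\end{gather}
By the last two claims, conditionally on $\rho_\infty$, the function $A$ is
deterministic and $M_\infty$ has the law of $\mathbb{B}(A(\cdot))$. The first two claims,
the continuous mapping theorem and Brownian scaling now give all assertions. The
limits do not depend on the subsequence.

\medskip
\textit{Proof of \eqref{eq_c1}.}
Gronwall's inequality in \eqref{eq_omega} gives
$|\omega(t)|_4\le C\int_0^t|a(s)|_8^2\,ds$. Thus $\E|\omega(t)|_4^4\le C$ by
Lemma~\ref{lem_moments}. The vector $D$ in \eqref{eq_dV} equals
\begin{align*}
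-2\,e\circ\bGam^\top(\omega\circ e)+e\circ e\circ(\bGam\circ\bGam)^\top\omega ,
\end{align*}
so H\"older's inequality gives $|D|_{4/3}\le C|e|_4^2|\omega|_4$. We apply the
Burkholder--Davis--Gundy inequality, the subadditivity of $x\mapsto x^{2/3}$ and
Young's inequality to obtain
\begin{align*}
\E\sup_t|\hat V-\langle M\rangle|^{4/3}
\le C\,\E\int_0^\rho\sum_k|D_k|^{4/3}dt
\le Cn\,\E\int_0^\rho\big(|e|_4^4+|\omega|_4^4\big)dt\le Cn .
\end{align*}
The supremum in \eqref{eq_c1} is therefore $O_\PP(n^{-1/4})$.

\medskip
\textit{Proof of \eqref{eq_c2}.}
Interpolation between $|\cdot|_1$ and $|\cdot|_{8/3}$ shows that, for vectors with
$|a|_8,|a'|_8,|e|_4,|e'|_4\le b$,
\begin{align}\label{eq_interp}
|a\circ e-a'\circ e'|_2\le C_b\big(|a-a'|_2+|e-e'|_2\big)^{1/5}.
\end{align}
Combine this with \ref{A3}, \eqref{eq_ljapunov} and the last bound of
Lemma~\ref{lem_moments}. It follows that $\inf_{t\le s}|a(t)\circ e(t)|_2\ge\eta/2$
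with a probability that tends to one as $s\downarrow0$, uniformly in $n$. By
Theorem~\ref{thm_size}(a), \ref{A1} and \ref{A2}, the time $\rho$ is bounded below by
a positive constant. Since $G_{kk}\le L$, we conclude that
$\PP(A(s)\ge s\eta^2/(4L^2))\to1$ as $s\downarrow0$.

\medskip
\textit{Proof of \eqref{eq_c3}.}
Fix $t$ with $\PP(\rho_\infty>t)>0$. We claim that $A(t)$ is almost surely equal to a
constant $v(t)$ on $\{\rho_\infty>t\}$. Otherwise, the portmanteau theorem and
\eqref{eq_ljapunov} provide $x<y$ and $b$ such that the events
\begin{align*}
\Omega_b\cap\{\rho>t,\ A_n(t)<x\}\qquad\text{and}\qquad
\Omega_b\cap\{\rho>t,\ A_n(t)>y\}
\end{align*}
have probabilities bounded away from zero for large $n$. By Lemma~\ref{lem_cited}(a),
they contain two clock vectors that differ in $O(\sqrt n)$ coordinates. By
Lemma~\ref{lem_continuity}, the corresponding values of $A_n(t)$ differ by $o(1)$,
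which is a contradiction. By continuity of $A$, almost surely
\begin{align*}
A(t)=\sup\{v(s):s\in\mathbb{Q},\ 0\le s<t\wedge\rho_\infty\}\qquad\text{for all }t>0 .
\end{align*}

\medskip
\textit{Proof of \eqref{eq_c4}.}
Fix $b>0$ and a left-continuous step function $u$. Constants may now depend on both.
Let $\mathcal E_n$ be the process
\begin{align*}
\exp\Big(\mathrm i\int_0^tu\,dM_n+\frac12\int_0^tu^2\,dA_n\Big),
\end{align*}
stopped when $A_n$ reaches $b$, so that $|\mathcal E_n|\le C$. With
$y_k=uz_k/\sqrt n$, formula \eqref{eq_ito} gives, up to the time of stopping,
\begin{align*}
d\mathcal E_n=\mathcal E_n\sum_k\Big(e^{-\mathrm iy_k}-1+\mathrm iy_k+\frac{y_k^2}2\Big)dt
+\sum_k\phi_k\,d\xi_k,\qquad \phi_k=\mathcal E_n(1-e^{-\mathrm iy_k}).
\end{align*}
Set $\phi_k=0$ afterwards. The drift is at most $C\sum_k|y_k|^{8/3}$ in modulus, so
its integral tends to zero in $L^1$ by \eqref{eq_ljapunov}. Let $\epsilon_n=n^{-1/10}$.
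Since $|\phi_k|\le C|y_k|$, the part of the martingale term with
$|\phi_k|>\epsilon_n$ has $L^1$-norm at most $C\epsilon_n^{-5/3}n^{-1/3}\to0$. Thus
\begin{align*}
\E\Big|\mathcal E_n(\bar t\,)-1-\sum_{k=1}^nI_k\Big|\to0,\qquad
I_k=\int_0^{\bar t}\phi_k\ind\{|\phi_k|\le\epsilon_n\}\,d\xi_k ,
\end{align*}
and $|I_k|\le(1+\bar t\,)\epsilon_n$.

The process $\xi_k$ remains a martingale if all other clocks are revealed at time
zero. Hence $I_k$ has conditional mean zero given these clocks. Let $\rho^{(k)}$ be
the value of $\rho$ after replacing $\zeta_k$ by an independent copy. For a bounded
$1$-Lipschitz function $F$, we get $\E[F(\rho^{(k)})I_k]=0$. By
Lemma~\ref{lem_influence},
\begin{align*}
\Big|\E\Big[F(\rho)\sum_{k=1}^nI_k\Big]\Big|
\le(1+\bar t\,)\epsilon_n\sum_{k=1}^n\E|\rho-\rho^{(k)}|\le C\epsilon_n .
\end{align*}
Along a further subsequence, $\mathcal E_n(\bar t\,)$ converges jointly with
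$(\rho,A_n,M_n)$ to a bounded variable $\mathcal E$. We have shown that
$\E[\mathcal E\mid\rho_\infty]=1$. On the event $\{A(\bar t\,)<b\}$, the stopping at
level $b$ is inactive, and
$\mathcal E=\exp(\mathrm i\int u\,dM_\infty+\frac12\int u^2dA)$. By \eqref{eq_c3},
this event and $\int u^2dA$ are determined by $\rho_\infty$. Thus \eqref{eq_c4} holds
on $\{A(\bar t\,)<b\}$, and we let $b\to\infty$.

\subsection{Proof of Corollary \ref{cor_model}}

Theorem~\ref{thm_clt} holds along every admissible sequence of data sets. It is
therefore uniform over the data sets that satisfy \ref{A2} and \ref{A3} with given
constants, and it suffices to verify these assumptions with $\kappa$ and $1/\eta$ of
order $O_\PP(1)$. For $\mathbf B=\bX^\top\bX/n$, the bound $\|\mathbf B\|_2=O_\PP(1)$
is \cite[Lemma 4.2]{LDD}. This gives \ref{A2}.

A subscript $-i$ indicates that the $i$th weight in a full-data quantity is set to
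zero. The Sherman--Morrison formula, and comparison of the objective with its value
at zero, give
\begin{align*}
|na_i(0)|\le|c_n^\top\bR_{-i}X_i|,\qquad
|e_i(0)|\le|Y_i-X_i^\top\hat\beta_{-i}|,\qquad
\tau\|\hat\beta_{-i}\|^2\le\frac1n\sum_{j\ne i}Y_j^2 .
\end{align*}
By Rosenthal's inequality, $|na(0)|_8$ and $|e(0)|_4$ are $O_\PP(1)$. Next, write
\begin{align*}
\|na(0)\circ e(0)\|^2=\cY^\top\mathbf A\cY,\qquad
\mathbf A=\bG(0)\diag(na(0))^2\bG(0).
\end{align*}
Then $\|\mathbf A\|_2\le\max_i(na_i(0))^2=O_\PP(n^{1/4})$, and
\begin{align*}
m_n:=\E[\cY^\top\mathbf A\cY\mid\bX]\ge\sigma_\varepsilon^2\tr\mathbf A
\ge\frac{\sigma_\varepsilon^2\,n\,c_n^\top\mathbf Bc_n}
{(1+\|\bK\|_2)^2(\|\mathbf B\|_2+\tau)^2}.
\end{align*}
Since $c_n^\top(\mathbf B-\bSig_n)c_n\conp0$, we get $n/m_n=O_\PP(1)$. Up to a
constant, the conditional variance of $\cY^\top\mathbf A\cY$ is at most
$\tr\mathbf A^2+\|\mathbf A\bX\beta_0\|^2=O(\|\mathbf A\|_2m_n)$. Hence
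$\cY^\top\mathbf A\cY/m_n\conp1$, which gives \ref{A3}.

For the last assertion, we check the conditions of Theorem~\ref{thm_size}(b). For
$i\ne j$, we have $|H_{ij}|\le|X_i^\top\bR_{-i,-j}X_j|/n$, whose eighth moment is
$O(n^{-4})$. Thus $\mu_n=O_\PP(n^{-1/4})$. Moreover, $H_{ii}=q_i/(1+q_i)$ with
$q_i=X_i^\top\bR_{-i}X_i/n$. The moment bound for quadratic forms
\cite[Lemma B.26]{BS} gives $\E|q_i-n^{-1}\tr(\bSig_n\bR_{-i})|^4=O(n^{-2})$, while
$|\tr\{\bSig_n(\bR_{-i}-\bR_{\mathrm{full}})\}|\le\|\bSig_n\|_2/\tau$. A union bound
yields $\max_i|H_{ii}-n^{-1}\tr\bH|\conp0$, as required.

\subsection{Proof of Theorem \ref{thm_size}}

\textit{Proof of (a).}
By \eqref{eq_bounds} and \eqref{eq_recip}, the function $f=K_{ii}+1/w_i$ satisfies
$\dot f\ge-f$ while $i\in S_t$. Hence $K_{ii}+1/w_i(t)\ge e^{-t}(K_{ii}+1)$. If
$\rho<t_n$, then $w_i(\rho)=L$ for some $i$, and so $e^{-\rho}\le r^*$.

\medskip
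\textit{Proof of (b).}
In this part, $C$ depends only on $L$, and $n$ is large. Note that $t_n\le\log L$ and
$1-H_{ii}\ge2/L$. Put
\begin{align*}
x_{ij}=e^{-t}G_{ij},\qquad \Phi_i=\sum_{j\ne i}x_{ij}^4,\qquad
\ell=\log n,\qquad \mu=C_2\mu_n\sqrt\ell .
\end{align*}
The constants $C_1$ and $C_2$ are chosen below. Since $\bG(0)=\bI_n-\bH$, we have
$\Phi_i(0)\le\mu_n^2$. Let $\rho^*$ be the minimum of $\rho$ and the first time at
which one of the inequalities
\begin{align}\label{eq_boot}
|x_{ij}|\le\mu,\qquad |x_{ii}-(1-H_{ii})|\le\mu,\qquad \Phi_i\le C_1\mu_n^2
\qquad(i\in S_t,\ j\ne i)
\end{align}
fails. Before $\rho^*$, we have $G_{kk}\ge1/L$ on $S_t$. Therefore $\|\bGam\|_2\le L^2$
and $|\Gamma_{jk}|\le C|x_{jk}|$.

For $t<\zeta_i$, the term $k=i$ in \eqref{eq_dG} cancels the derivative of $e^{-t}$.
Thus
\begin{align}\label{eq_entries}
dx_{ij}=\sum_{k\ne i}\Gamma_{jk}x_{ik}\,d\xi_k,\qquad
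d(e^{-t}x_{ij})=e^{-t}\sum_{k\ne i,j}\Gamma_{jk}x_{ik}\,d\xi_k ,
\end{align}
where the second formula is for $j\ne i$ and $t<\zeta_i\wedge\zeta_j$. Consider the
first integral with $j=i$ and the second with $j\ne i$, both stopped at
$\rho^*\wedge\zeta_i\wedge\zeta_j$. Their jumps are at most $C\mu^2$. By the
Cauchy--Schwarz inequality, their predictable variations are at most $CC_1\mu_n^2$.
By Lemma~\ref{lem_cited}(b), with probability $1-O(n^{-2})$ all of them are bounded by
\begin{align}\label{eq_dev}
C\sqrt{C_1}\,\mu_n\sqrt\ell+C\mu^2\ell=C\sqrt{C_1}\,\mu_n\sqrt\ell+o(\mu).
\end{align}

We turn to $\Phi_i$, for $t<\rho^*\wedge\zeta_i$. By \eqref{eq_entries} and the
estimate \eqref{eq_drift}, its drift is at most $C\Phi_i$. Its jump $J_k$ at the
deletion of $k\ne i$ satisfies
\begin{align*}
|J_k|\le C\mu^2x_{ik}^2+4|x_{ik}|\Big|\sum_{j\ne i,k}\Gamma_{jk}x_{ij}^3\Big| .
\end{align*}
The spectral norm bound on $\bGam$ gives $\sum_kJ_k^2\le C\mu^4\Phi_i$. H\"older's
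inequality gives $|J_k|\le C(\mu^4+\mu\Phi_k^{1/4}\Phi_i^{3/4})$. By
Lemma~\ref{lem_cited}(b), with probability $1-O(n^{-3})$ the martingale parts of all
$\Phi_i$ are bounded by
\begin{align*}
C\sqrt{C_1}\,\mu^2\mu_n\sqrt\ell+C(\mu^4+C_1\mu\mu_n^2)\ell=o(\mu_n^2),
\end{align*}
where we used $\mu_n\ell^{3/2}\to0$. Gronwall's inequality then yields
$\Phi_i\le C\mu_n^2$, with $C$ independent of $C_1$ and $C_2$.

Choose $C_1$ at least twice this constant, and then choose $C_2$ large in view of
\eqref{eq_dev}. With probability $1-O(n^{-2})$, the inequalities \eqref{eq_boot} hold
on $[0,\rho^*]$ with their right sides halved. By right continuity, $\rho^*=\rho$ on
this event. There, \eqref{eq_recip} gives for $t\le\rho$ and $i\in S_t$
\begin{align*}
\frac1{w_i(t)}=1-\int_0^t\frac{e^{-s}}{x_{ii}(s)}\,ds
=\frac{e^{-t}-H_{ii}}{1-H_{ii}}+O(\mu)\ge\frac2L-O(\mu)>\frac1L .
\end{align*}
So the cap is not reached, and the approximation of the weights follows. Finally,
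\eqref{eq_dx}, the Cauchy--Schwarz inequality and Lemma~\ref{lem_moments} give
$\E[M(\rho^*)^2]\le Cn|a(0)|_4^2|e(0)|_4^2$.

\medskip
\textit{Proof of (c).}
Take $\cY$ to be the $i$th unit vector and multiply the identity
$\E[\hat\beta(w)]=\full$ by $X_i^\top$. This gives $H_{ii}=\E[h_i(w)]\le\PP(w_i>0)$.

\section{Auxiliary results}

The first lemma shows that the martingale structure preserves empirical moments,
whatever the pattern of entries of $\bG$.

\begin{lemma}\label{lem_moments}
Let $\rho^*\le\rho$ be a stopping time with $\|\bGam(t)\|_2\le\gamma$ for $t<\rho^*$.
Let $x(t)=\bG(t\wedge\rho^*)y$ with $y$ fixed, and let $q\in\{4,8\}$. For
$t\le\bar t$ and $b>0$,
\begin{gather*}
\E|x(t)|_q^q\le C|x(0)|_q^q,\qquad
\PP\Big(\sup_s|x(s)|_q>b|x(0)|_q\Big)\le Cb^{-q},\\
\E\sup_{s\le t}|x(s)-x(0)|_2^2\le Ct\,|x(0)|_q^2,
\end{gather*}
where $C$ depends only on $\gamma$ and $\bar t$.
\end{lemma}

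\begin{proof}
Since $|\Gamma_{ik}|\le\gamma$, the binomial formula and Young's inequality give
\begin{align}\label{eq_drift}
(x_i-\Gamma_{ik}x_k)^q-x_i^q+qx_i^{q-1}\Gamma_{ik}x_k\le C\Gamma_{ik}^2(x_i^q+x_k^q).
\end{align}
Sum over $i$ and $k$, and use \eqref{eq_ito} and \eqref{eq_dx}. It follows that
$e^{-Ct}|x(t)|_q^q$ is a nonnegative supermartingale, which yields the first two
bounds. The third follows from Doob's inequality, because
$\sum_id\langle x_i\rangle\le\gamma^2\sum_kx_k^2\,dt$.
\end{proof}

In the next three lemmas, we assume \ref{A1} and \ref{A2}. We compare two clock
vectors $\zeta$ and $\zeta'$ that agree outside a set $\mathcal D$, and we mark the
quantities belonging to $\zeta'$ with a prime. Since $0\preceq\bQ\preceq\bK$, the row
and column sums of $\bQ\circ\bQ$ are at most $\kappa^2$.

\begin{lemma}\label{lem_compare}
Let $\Delta_i=|w_i-w_i'|$ and $\Theta_i=\Delta_i+\sum_jQ_{ij}^2\Delta_j$. For all $i$
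and $t\le\rho\wedge\rho'$,
\begin{align*}
|G_{ii}(t)-G_{ii}'(t)|\le C\Theta_i(t),\qquad
\Delta_i(t)\le L\ind\{i\in\mathcal D\}+C\int_0^t\Theta_i(s)\,ds .
\end{align*}
\end{lemma}

\begin{proof}
With $\bD=\bW'-\bW$, two applications of the resolvent identity give
\begin{align*}
\bQ'=\bQ-\bQ\bD\bQ+\bQ\bD\bQ'\bD\bQ .
\end{align*}
Hence $|Q_{ii}'-Q_{ii}|\le(1+\kappa L)\sum_jQ_{ij}^2\Delta_j$. The first bound follows
from $G_{ii}=w_i-w_i^2Q_{ii}$. The second bound is trivial for $i\in\mathcal D$. If
$i\notin\mathcal D$, then either $\Delta_i(t)=0$, or $i$ is present in both processes
throughout $[0,t]$. In the latter case, subtract the two equations
$\dot w_i=w_i^2/G_{ii}$, and use \eqref{eq_bounds} and the first bound.
\end{proof}

\begin{lemma}\label{lem_continuity}
Let $|\mathcal D|=\epsilon n$ and $t\le\rho\wedge\rho'$. If
$|a|_8,|a'|_8,|e|_4,|e'|_4\le b$ at time $t$, then
\begin{align*}
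\big||z(t)|_2^2-|z'(t)|_2^2\big|\le C_b\,\epsilon^{1/20}.
\end{align*}
\end{lemma}

\begin{proof}
Sum the second bound of Lemma~\ref{lem_compare} over $i$ and apply Gronwall's
inequality. This gives $|\Delta|_1+|\Theta|_1\le C\epsilon$. Let
$f_k=1/G_{kk}$ on $S_t$, and $f_k=0$ elsewhere. The vectors $\Delta$ and $f-f'$ have
bounded entries, and $|f-f'|_1\le C\epsilon$. Therefore
\begin{align*}
|\Delta|_4\le C\epsilon^{1/4},\qquad |f-f'|_8\le C\epsilon^{1/8}.
\end{align*}
Let $x=\bG y$ stand for $a$ or $e$, and put $I=S_t\cap S_t'$. Outside $I$, the vector
$x-x'$ is supported on $\mathcal D$. By H\"older's inequality, this part has
$|\cdot|_2$-norm at most $2b\epsilon^{1/4}$. For $i\in I$, \eqref{eq_dual} gives
$(\bK x)_i+x_i/w_i=y_i=(\bK x')_i+x_i'/w_i'$. Thus
\begin{align*}
(\bK_{II}+\bW_{II}^{-1})(x-x')_I
=\big((\bW_{II}')^{-1}-\bW_{II}^{-1}\big)x_I'-\bK_{II^c}(x-x')_{I^c}.
\end{align*}
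The matrix on the left has an inverse of norm at most $L$. Hence
$|x-x'|_2\le Cb\,\epsilon^{1/4}$. Since $z=a\circ e\circ f$, inequality
\eqref{eq_interp} yields
\begin{align*}
|z-z'|_2\le C|a\circ e-a'\circ e'|_2+|a'\circ e'|_{8/3}\,|f-f'|_8\le C_b\,\epsilon^{1/20}.
\end{align*}
It remains to note that $|z|_2$ and $|z'|_2$ are at most $Cb^2$.
\end{proof}

The next lemma bounds the total influence of the clocks on the stopping time. Its use
in the proof of \eqref{eq_c4} follows a principle from the analysis of Boolean
functions: small total influence forces small correlation with majority-like
statistics; compare \cite{BKS}.

\begin{lemma}\label{lem_influence}
Let $\rho^{(k)}$ be the value of $\rho$ after replacing $\zeta_k$ by an independent
copy. Then
\begin{align*}
\sum_{k=1}^n\E|\rho-\rho^{(k)}|\le C .
\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta^{(k)}$ be the vector in Lemma~\ref{lem_compare} for this replacement, so
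that $\mathcal D=\{k\}$. For $t\le\rho$, put
$U_i(t)=\sum_{k=1}^n\Delta_i^{(k)}(t)\ind\{t\le\rho^{(k)}\}$. The matrix $\bQ$ in that
lemma belongs to the original clocks, and so does not depend on $k$. Summing over $k$
gives
\begin{align*}
U_i(t)\le L+C\int_0^t\Big(U_i+\sum_jQ_{ij}^2U_j\Big)ds .
\end{align*}
By Gronwall's inequality, $\max_iU_i(t)\le C$ for $t\le\rho$.

On $\{\rho<t_n\}$, let $i^*$ be the smallest index with $w_{i^*}(\rho)=L$. Suppose that
$\rho<\rho^{(k)}$ and $k\ne i^*$. In the modified process, observation $i^*$ is present
at time $\rho$ and has weight $L-d_k$, where $d_k=\Delta_{i^*}^{(k)}(\rho)$. By
\eqref{eq_flow}, this weight grows at speed at least one. Hence
$\rho^{(k)}\le\rho+d_k$ unless $\zeta_{i^*}\le\rho+d_k$.

Let $\mathcal F_t$ be the history up to time $t$ of the clocks and their copies. By
lack of memory, the exceptional event has probability at most $d_k$ given
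$\mathcal F_\rho$. The index $k=i^*$ contributes at most $t_n$. On $\{\rho<t_n\}$, we
therefore have
\begin{align*}
\sum_{k=1}^n\E\big[(\rho^{(k)}-\rho)_+\mid\mathcal F_\rho\big]
\le t_n+(1+t_n)U_{i^*}(\rho)\le C .
\end{align*}
On $\{\rho=t_n\}$, the left side is zero. Finally, $(\rho,\rho^{(k)})$ is exchangeable,
so $\E|\rho-\rho^{(k)}|=2\,\E(\rho^{(k)}-\rho)_+$.
\end{proof}

We close with two known inequalities. Part (a) is Marton's form of concentration in
Hamming distance; see \cite{Marton} and \cite[Chapter 7]{BLM}. Part (b) is Freedman's
inequality in continuous time \cite[Lemma 2.1]{vdG}.

\begin{lemma}\label{lem_cited}
\begin{enumerate}[label=(\alph*)]
\item In a product of $n$ probability spaces, any two events of probability at least
$\alpha>0$ contain points that differ in at most $\sqrt{2n\log(1/\alpha)}$ coordinates.

\item Let $N$ be a martingale with $N(0)=0$, jumps bounded by $b$ and
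$\langle N\rangle\le v$. Then
\begin{align*}
\PP\Big(\sup_t|N(t)|>x\Big)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).
\end{align*}
For $x=4\sqrt{v\log n}+16b\log n$, the right side is at most $2n^{-4}$.
\end{enumerate}
\end{lemma}

\begin{small}
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}
\bibitem{AAIW} A. Abadie, S. Athey, G. W. Imbens and J. M. Wooldridge (2020).
Sampling-based versus design-based uncertainty in regression analysis.
\emph{Econometrica} 88, 265--296.
\bibitem{BS} Z. Bai and J. W. Silverstein (2010). \emph{Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed. Springer.
\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm (1999). Noise sensitivity of Boolean
functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 5--43.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration
Inequalities}. Oxford University Press.
\bibitem{BG} G. Bravo-Hermsdorff and L. M. Gunderson (2019). A unifying framework for
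spectrum-preserving graph sparsification and coarsening. arXiv:1902.09702.
\bibitem{DLDM} M. Derezi\'nski, Z. Liao, E. Dobriban and M. W. Mahoney (2021). Sparse
sketches with small inversion bias. \emph{COLT}.
\bibitem{DM} M. Derezi\'nski and M. W. Mahoney (2019). Distributed estimation of the
inverse Hessian by determinantal averaging. \emph{NeurIPS}.
\bibitem{DW} M. Derezi\'nski and M. K. Warmuth (2018). Reverse iterative volume sampling
for linear regression. \emph{J. Mach. Learn. Res.} 19.
\bibitem{HT} D. G. Horvitz and D. J. Thompson (1952). A generalization of sampling
without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.
\bibitem{JS} J. Jacod and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic
Processes}, 2nd ed. Springer.
\bibitem{LDD} T. Lam, N. D\"ornemann and H. Dette (2026). Central limit theorems for
high-dimensional ridge regression under uniform subsampling. arXiv:2610.38763.
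\bibitem{LiSchild} H. Li and A. Schild (2018). Spectral subspace sparsification.
arXiv:1810.03224.
\bibitem{LiuSchaefer} Y. Liu and F. Sch\"afer (2026). Debiasing sketched ridge regression:
a functional estimation perspective. arXiv:2611.41765.
\bibitem{MaEtAl} P. Ma, X. Zhang, X. Xing, J. Ma and M. W. Mahoney (2020). Asymptotic
analysis of sampling estimators for randomized numerical linear algebra algorithms.
arXiv:2002.10526.
\bibitem{Marton} K. Marton (1996). Bounding $\bar d$-distance by informational divergence:
a method to prove measure concentration. \emph{Ann. Probab.} 24, 857--866.
\bibitem{NGDL} C. Niu, S. Garg, M. Derezi\'nski and Z. Liao (2026). Debiasing random
oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.
\bibitem{NLLM} C. Niu, Z. Liao, Z. Ling and M. W. Mahoney (2025). Fundamental bias in
inverting random sampling matrices with application to sub-sampled Newton. \emph{ICML}.
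\bibitem{PatilDu} P. Patil and J.-H. Du (2023). Generalized equivalences between
subsampling and ridge regularization. arXiv:2305.18496.
\bibitem{Rhee} K. Rhee (2026). Exact calibration and sharp risk geometry for
volume-sampled ridge regression. arXiv:2610.07721.
\bibitem{vdG} S. van de Geer (1995). Exponential inequalities for martingales, with
application to maximum likelihood estimation for counting processes.
\emph{Ann. Statist.} 23, 1779--1801.
\bibitem{vSW} P. von Soosten and S. Warzel (2019). Random characteristics for Wigner
matrices. \emph{Electron. Commun. Probab.} 24.
\bibitem{WZD} L. Wang, Z. Zhang and E. Dobriban (2024). Inference in randomized least
squares and PCA via normality of quadratic forms. arXiv:2404.00912.
\bibitem{ZLD} Z. Zhang, S. Lee and E. Dobriban (2023). A framework for statistical
inference via randomized algorithms. arXiv:2307.11255.
\end{thebibliography}
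\end{small}
\end{document}
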